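\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\Si}{\operatorname{Si}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Short proofs for the conditioning of polynomial histopolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Histopolation recovers a polynomial of degree at most $d-1$ from its integrals over $d$ segments. We give short proofs of the theorems of Bruni Bruno and Serra-Capizzano on the conditioning of the associated matrix. In the monomial basis we use one observation: if two such polynomials satisfy $|p|\le q$ on the segments, then the condition number is at least the ratio of their coefficient norms. This gives the lower bound $2^{d/2}/(4\sqrt d)$ for every unisolvent family of real segments. It also gives their bound $c\,2^{d-2}/\sqrt d$ for large $d$, whenever the segments eventually lie in a fixed interval $[-R,R]$ with $R<4/3$. A variant gives that bound for every $d$ if the segments lie in $[-1,1]$ and one has length at least $c$. For the Chebyshev basis of the second kind, on segments of arc-radius $a\pi/d$ around the Chebyshev nodes with $0<a<1$ fixed, we read the bounded Euclidean and the linear Frobenius conditioning off a single decreasing function, with exact limiting constants.
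\end{abstract}

\section{Introduction}

Let $s_i=[\alpha_i,\beta_i]$, with $\alpha_i<\beta_i$ for $i=1,\dots,d$, be real segments, which may depend on $d$. Let $\mathcal P_{d-1}$ be the space of real polynomials of degree at most $d-1$. The histopolation problem asks for an element of $\mathcal P_{d-1}$ with prescribed integrals over the $s_i$. In a basis $b_1,\dots,b_d$ of $\mathcal P_{d-1}$, it is a linear system with the Vandermonde matrix
\begin{equation}\label{eq:V}
 [V_d]_{i,j}:=\int_{s_i}b_j(x)\,\de x .
\end{equation}
The segments are \emph{unisolvent} if $V_d$ is invertible; see \cite{BE} for several classes with this property. In that case, if $\sigma_1\ge\dots\ge\sigma_d>0$ are the singular values of $V_d$, the Euclidean and Frobenius condition numbers are
\[
 \kappa_2(V_d)=\frac{\sigma_1}{\sigma_d},\qquad
 \kappa_F(V_d)=\Big(\sum_{j=1}^d\sigma_j^{2}\Big)^{1/2}\Big(\sum_{j=1}^d\sigma_j^{-2}\Big)^{1/2}.
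\]

For interpolation at real nodes, the exponential ill-conditioning of the monomial basis is classical. Gautschi and Inglese \cite{GI} treated positive and symmetric nodes, and Beckermann \cite{Beck} found the optimal rates, also for row-scaled matrices. Serra-Capizzano \cite{SC} gave an elementary proof by testing the matrix on a Chebyshev polynomial. The size of the coefficients of such polynomials also underlies the estimates of \cite{Gau,Li}. We borrow this test polynomial.

For histopolation the question was taken up by Bruni Bruno and Serra-Capizzano \cite{BS}. In the monomial basis, assuming $\max_i|s_i|\ge c>0$, they state
\begin{equation}\label{eq:target}
 \kappa_2(V_d)\ge\frac{c}{\sqrt d}\,2^{d-2}
\end{equation}
for segments in $[-1,1]$ and for segments that reach this interval asymptotically \cite[Theorems 2.5 and 2.11]{BS}. They argue that the growth remains exponential for other families \cite[Remarks 2.1 and 2.12]{BS}. Their method estimates $\|V_d\|_2$ and $\|V_d^{-1}\|_2$ separately, and leaves $[-1,1]$ by rescaling columns and passing to subsequences. For the Chebyshev basis of the second kind on suitable segments, they show that $V_d$ has orthogonal columns, that $\kappa_2(V_d)$ is bounded and that $\kappa_F(V_d)$ is linear in $d$ \cite[Proposition 3.1, Theorems 3.13 and 3.20]{BS}. Further configurations with orthogonal columns are given in \cite{GNS}.

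\medskip
\noindent\textbf{Outline of the paper and main results.}
Section~\ref{sec:ill} concerns the monomial basis. We compare the images under $V_d$ of two polynomials, entry by entry, so that the lengths of the segments never have to be estimated (Lemma~\ref{lem:comp}). Two choices of the polynomials give Theorem~\ref{thm:ill}, which is exponential ill-conditioning for all unisolvent segments. No constant $c$, rescaled matrix or subsequence is involved. Corollary~\ref{cor:target} recovers \eqref{eq:target}, for every $d$ in $[-1,1]$ and for large $d$ under asymptotic confinement to this interval on both sides. Remark~\ref{rem:reading} compares the latter with the wording of \cite[Theorem 2.11]{BS}, which needs a correction.

Section~\ref{sec:well} concerns the Chebyshev basis. As in \cite{BS}, we start from the orthogonality of the columns, which we get from one telescoping sum. We then enclose all the singular values in one interval instead of ordering them. This removes the case analysis of \cite{BS} from the Euclidean result (Theorem~\ref{thm:two}). The Frobenius result (Theorem~\ref{thm:frob}) follows without computing $V_d^{-1}$; the upper bound printed in \cite{BS} holds for large $d$, though not for every $d$.

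The proofs use only the following standard facts on Chebyshev polynomials \cite{MH}. One has $T_n\big(\frac{z+z^{-1}}2\big)=\frac{z^n+z^{-n}}2$, so $T_n(\cos\theta)=\cos n\theta$ and $|T_n|\le1$ on $[-1,1]$. For $n\ge1$, both $T_n$ and $U_{n-1}=T_n'/n$ have leading coefficient $2^{n-1}$, and
\begin{equation}\label{eq:U}
 \int_{s_i}U_{n-1}(x)\,\de x=\frac{T_n(\beta_i)-T_n(\alpha_i)}{n}.
\end{equation}

\section{Ill-conditioning: monomials on arbitrary segments}\label{sec:ill}

In this section $b_j(x)=x^{j-1}$ and the segments are unisolvent. We identify $p\in\mathcal P_{d-1}$ with its vector of coefficients, and $\|\cdot\|$ is the Euclidean norm. Thus $[V_dp]_i=\int_{s_i}p\,\de x$. For nonzero $p$ and $q$ we have $\sigma_1\ge\|V_dq\|/\|q\|$ and $\sigma_d\le\|V_dp\|/\|p\|$, so
\begin{equation}\label{eq:ratio}
 \kappa_2(V_d)\ge\frac{\|p\|}{\|q\|}\cdot\frac{\|V_dq\|}{\|V_dp\|}.
\end{equation}

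\subsection{A comparison principle}

\begin{lemma}\label{lem:comp}
Let $p,q\in\mathcal P_{d-1}$ be nonzero, with $|p|\le q$ on every $s_i$, and let $\iota$ be the imaginary unit. Then
\[
 \kappa_2(V_d)\ge\frac{\|p\|}{\|q\|}\ge\frac{|p(\iota)|}{\sqrt d\,\|q\|}.
\]
\end{lemma}

\begin{proof}
Integrating $|p|\le q$ over $s_i$ gives $|[V_dp]_i|\le[V_dq]_i$. Hence $\|V_dp\|\le\|V_dq\|$, and \eqref{eq:ratio} gives the first inequality. The second is the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{thm:ill}
Let $s_1,\dots,s_d\subset\R$ be any unisolvent segments.
\begin{itemize}
\item[\rm(i)] One has
\[
 \kappa_2(V_d)\ge\frac{2^{d/2}}{4\sqrt d}.
\]
\item[\rm(ii)] If the segments lie in $[-R,R]$, then
\[
 \kappa_2(V_d)\ge\frac{\gamma^{d-1}-1}{2\sqrt d},\qquad\text{where }\gamma:=\frac{1+\sqrt{1+R^2}}{R}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:comp} twice.

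(i) Let $m=\lfloor(d-1)/2\rfloor\ge d/2-1$, and take $p=(1-x^2)^m$ and $q=1+x^{2m}$. Since $|1-x^2|\le\max\{1,x^2\}$, we have $|p|\le q$ on $\R$. Moreover $p(\iota)=2^m$ and $\|q\|\le2$.

(ii) Take $p=T_{d-1}(x/R)$ and $q=1$. For $z=\iota\gamma$ we have $(z+z^{-1})/2=\iota/R$ and $|z|=\gamma>1$. Hence $|p(\iota)|=\frac12|z^{d-1}+z^{1-d}|\ge\frac12(\gamma^{d-1}-1)$.
\end{proof}

\subsection{The reference interval and its neighbourhoods}

The base $\gamma$ equals $1+\sqrt2$ for $R=1$, and it exceeds $2$ exactly when $R<4/3$. This leaves ample room for \eqref{eq:target}.

\begin{corollary}\label{cor:target}
Let $c>0$.
\begin{itemize}
\item[\rm(i)] If $\limsup_{d\to\infty}\max_i\max\{|\alpha_i|,|\beta_i|\}<4/3$, then \eqref{eq:target} holds for all large $d$, whatever the lengths of the segments.
\item[\rm(ii)] If the segments lie in $[-1,1]$ and $\max_i|s_i|\ge c$, then $\kappa_2(V_d)\ge c\sqrt d\,2^{d-2}$. In particular, \eqref{eq:target} holds for every $d\ge1$.
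\end{itemize}
\end{corollary}

\begin{proof}
(i) For some fixed $R<4/3$ the segments eventually lie in $[-R,R]$. Apply Theorem~\ref{thm:ill}(ii), with $\gamma>2$.

(ii) In \eqref{eq:ratio} take $p=U_{d-1}$ and $q=1$. Then $\|p\|\ge2^{d-1}$ and $\|V_dq\|\ge c$. By \eqref{eq:U}, each entry of $V_dp$ has modulus at most $2/d$, so $\|V_dp\|\le2/\sqrt d$.
\end{proof}

Part (ii) is \cite[Theorem 2.5]{BS}, improved by a factor $d$. Part (i) corresponds to \cite[Theorem 2.11]{BS}, as we now explain.

\begin{remark}\label{rem:reading}
The hypothesis of that theorem presents the conditions
\[
 \liminf_{d\to\infty}\min_i\alpha_i=-1,\qquad\limsup_{d\to\infty}\max_i\beta_i=1
\]
as equivalent, which they are not. Its proof uses the second one together with $\alpha_i\ge-1$. Families that exceed $[-1,1]$ asymptotically on either side are left to \cite[Remark 2.12]{BS}, where only exponential growth is asserted. We therefore read the hypothesis as confinement on both sides, and Corollary~\ref{cor:target}(i) covers it. Theorem~\ref{thm:ill}(i) covers all remaining families; we do not claim the base $2$ under a one-sided condition alone.

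The proof in \cite{BS} ends with \eqref{eq:target} divided by $(1+\varepsilon)^d$, for large $d$. Corollary~\ref{cor:target}(i) has no such loss, but the restriction to large $d$ is unavoidable. For $d\ne2$ take $s_i=[-1,-1+2i/d]$; these are unisolvent, since a polynomial of degree at most $d$ with equal values at $d+1$ points is constant. For $d=2$ take $[-2,0]$ and $[0,2]$. Both limit conditions hold and $c=2$ is admissible, yet $\kappa_2(V_2)=1<\sqrt2$.
\end{remark}

\subsection{Averages in place of integrals}

Multiplying the rows of $V_d$ by positive numbers preserves the entrywise inequality in the proof of Lemma~\ref{lem:comp}. The lemma and Theorem~\ref{thm:ill} therefore hold unchanged for the normalized matrix $\widetilde V_d$, whose $i$-th row is that of $V_d$ divided by $|s_i|$.

\section{Well-conditioning: Chebyshev polynomials of the second kind}\label{sec:well}

Now let $b_j=U_{j-1}$, fix $0<a<1$, and take
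\begin{equation}\label{eq:seg}
 s_i=[\cos(\tau_i+\rho),\cos(\tau_i-\rho)],\qquad\tau_i=\frac{(i-1/2)\pi}{d},\qquad\rho=\frac{a\pi}{d}.
\end{equation}
Everything will be expressed through the function
\[
 g(x):=\frac{\sin(a\pi x)}{a\pi x},\qquad g(0):=1 .
\]
On $[0,1]$ it is continuous and positive. It is also strictly decreasing, because the sine is strictly concave on $[0,\pi]$.

\begin{proposition}\label{prop:sv}
Up to their order, the singular values of $V_d$ are $\rho\sqrt{2d}\,w_j$, where
\[
 w_j=g(j/d)\quad(1\le j<d),\qquad w_d=\sqrt2\,g(1).
\]
In particular, the segments \eqref{eq:seg} are unisolvent.
\end{proposition}

\begin{proof}
As in \cite[Section 2.2]{BE}, formula \eqref{eq:U} gives
\[
 [V_d]_{i,j}=\frac2j\sin(j\rho)\sin(j\tau_i)=2\rho\,g(j/d)\sin(j\tau_i).
\]
The orthogonality of these sine vectors is classical; here is a proof. Put $S_k=\sum_{i=1}^d\cos(k\tau_i)$, so that $S_0=d$ and $S_{2d}=-d$. For $0<|k|<2d$ we have $S_k=0$, since
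\[
 2\sin\Big(\frac{k\pi}{2d}\Big)S_k=\sum_{i=1}^d\Big(\sin\frac{ki\pi}{d}-\sin\frac{k(i-1)\pi}{d}\Big)=\sin k\pi=0 .
\]
For $1\le l,m\le d$, the sum $\sum_i\sin(l\tau_i)\sin(m\tau_i)=\frac12(S_{l-m}-S_{l+m})$ is thus $0$ if $l\ne m$, $d/2$ if $l=m<d$, and $d$ if $l=m=d$. So the columns of $V_d$ are orthogonal, with lengths $\rho\sqrt{2d}\,w_j$.
\end{proof}

\subsection{The Euclidean norm}

\begin{theorem}\label{thm:two}
For the segments \eqref{eq:seg} with $0<a<1$,
\[
 \sup_{d\ge1}\kappa_2(V_d)=\lim_{d\to\infty}\kappa_2(V_d)=\max\Big\{\frac{a\pi}{\sin(a\pi)},\ \sqrt2\Big\}.
\]
\end{theorem}

\begin{proof}
All the $w_j$ lie between $g(1)$ and $\max\{1,\sqrt2\,g(1)\}$. As $d\to\infty$, the numbers $w_{d-1}$ and $\max\{w_1,w_d\}$ tend to these two bounds. The ratio of the bounds is $\max\{1/g(1),\sqrt2\}$.
\end{proof}

The limit is that of \cite[Theorem 3.13]{BS}. Its two branches meet at the solution $a^*$ of $a\pi=\sqrt2\sin(a\pi)$ in $(0,1)$. Numerically $a^*\approx0.443$, rather than the value $0.40$ reported there.

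\begin{remark}
For $a=1/2$ one has $w_d=g(1/2)$, which lies between $w_{d-1}$ and $w_1$ when $d\ge2$. Hence $\kappa_2(V_d)=g(1/d)/g(1-1/d)$ for $d\ge2$, and this increases to $\pi/2$. This is \cite[Theorem 3.9]{BS}.
\end{remark}

\subsection{The Frobenius norm}

Let $\Si(z)=\int_0^zt^{-1}\sin t\,\de t$. Integration by parts gives $\int_0^zt^{-2}\sin^2t\,\de t=\Si(2z)-z^{-1}\sin^2z$. Taking $z=a\pi$, we may write the constant of \cite[Theorem 3.20]{BS} as
\[
 C(a):=\frac{\sqrt{a\pi\Si(2a\pi)-\sin^2(a\pi)}}{\sin(a\pi)}=\frac1{g(1)}\Big(\int_0^1g^2\,\de x\Big)^{1/2}.
\]

\begin{theorem}\label{thm:frob}
For the segments \eqref{eq:seg} with $0<a<1$, one has $d\le\kappa_F(V_d)\le C(a)\,(d+\frac14)$ for every $d\ge1$, and
\[
 \lim_{d\to\infty}\frac{\kappa_F(V_d)}{d}=\Big(\int_0^1g^2\,\de x\int_0^1g^{-2}\,\de x\Big)^{1/2}<C(a).
\]
In particular, $d\le\kappa_F(V_d)\le C(a)\,d$ for all large $d$.
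\end{theorem}

\begin{proof}
The lower bound is the Cauchy--Schwarz inequality. By Proposition~\ref{prop:sv},
\begin{equation}\label{eq:frob}
 \kappa_F(V_d)^2=\Big(\sum_{j=1}^dg(j/d)^2+g(1)^2\Big)\Big(\sum_{j=1}^dg(j/d)^{-2}-\tfrac12g(1)^{-2}\Big).
\end{equation}
After division by $d$, each factor is a Riemann sum up to $O(1/d)$. This gives the limit, which is less than $C(a)$ because $g>g(1)$ on $[0,1)$. Since $g$ decreases, the two factors are at most $(d+1)\int_0^1g^2\,\de x$ and $(d-\frac12)g(1)^{-2}$ respectively. Finally, $(d+1)(d-\frac12)\le(d+\frac14)^2$.
\end{proof}

\begin{remark}
The bound $\kappa_F(V_d)\le C(a)\,d$ of \cite[Theorem 3.20]{BS} can only be meant for large $d$. Indeed, fix $d\ge2$ and let $a\to0$. Then $C(a)\to1$, while \eqref{eq:frob} tends to $(d+1)(d-\frac12)>d^2$.
\end{remark}

\section*{Conclusions and further directions}

The ill-conditioning of the monomial basis comes from the positivity of the integral, together with the existence of polynomials that have large coefficients and a majorant with small ones. Lemma~\ref{lem:comp} uses nothing else about the data, so Theorem~\ref{thm:ill} also holds for invertible matrices of weighted integrals and point values, provided that the weights are nonnegative. The well-conditioning on the segments \eqref{eq:seg} comes from the fact that $g$ stays away from zero on $[0,1]$.

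We chose the pair in Theorem~\ref{thm:ill}(i) for its simplicity, and we make no claim that the base $\sqrt2$ is optimal. For real nodes the optimal base is about $1.79$ \cite{Beck}, which is the natural target for finer pairs $(p,q)$.

\end{document}
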